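# The conditional likelihood-ratio test under unequal identification: explicit distribution and an efficient replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional tests in instrumental variables regression with $k$ instruments and $m$ endogenous variables. We give an explicit density for the limiting null distribution of all characteristic roots, given all eigenvalues of the concentration matrix. For even $k-m$, it reduces the distribution of the likelihood-ratio statistic to a finite mixture of chi-squared distributions. We then show that, for $m\ge2$, even the exact conditional likelihood-ratio test can have trivial power against alternatives that are detected with probability tending to one. Reweighting the roots removes this failure. Among invariant tests, the new test is consistent whenever consistent testing is possible, and efficient however unequally the parameters are identified. For $m\ge2$, small levels, and every $k$, its largest distance to the power envelope is minimal up to an absolute constant.

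## 1 Introduction

Instrumental variables identify causal effects when treatment and outcome share unobserved causes. If the instruments explain little of the treatment, Wald tests are unreliable (Staiger and Stock, 1997). The tests of Anderson and Rubin (1949), Kleibergen (2002), and Moreira (2003) remain valid in this situation.

With one endogenous variable, Moreira's conditional likelihood-ratio (CLR) test has strong support. Andrews, Moreira, and Stock (2006) find it numerically close to a power envelope, a conclusion qualified by Andrews, Marmer, and Yu (2019). Andrews and Stock (2007) study its power with many weak instruments. For a fixed number of instruments, Moreira, Ridder, and Sharifvaghefi (2026) prove that it is consistent whenever any test is.

With several endogenous variables, attention has centred on critical values. Kleibergen (2007) bounds them using the smallest eigenvalue of the concentration matrix. Hillier (2009) obtains analytic results for $m=2$ and proposes simulation for larger $m$. Londschien (2025, Theorem 1) expresses the exact limiting distribution, given all eigenvalues, through the smallest root of a random polynomial. He shows that this gains power when the variables are identified to different degrees.

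We strengthen Londschien's theorem in three ways. First, we give an explicit density that covers all roots, and a closed form for the likelihood-ratio statistic when $k-m$ is even. Second, we use this distribution to calibrate a new test with power guarantees that are uniform in $k$ and in the strength of identification. The exact CLR test violates these guarantees, and it does so under unequal identification. This is our main contribution. Third, for Gaussian errors, we show that the conditional distribution remains valid when $k$ and $m$ grow with $k\sqrt m/n\to0$, and that this rate is sharp.

Two ideas come from elsewhere. Densities of interlacing roots under rank-one updates are a known tool in random matrix theory (Forrester and Rains, 2005), and our change of variables is of that kind. The new statistic is motivated by the random-effects likelihood of Chamberlain and Imbens (2004); see also Kolesár (2018).

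## 2 Main result

We use the setting of Londschien (2025), without the rank condition.

**Model 1.** Let $y=X\beta_0+\varepsilon\in\mathbb R^n$ and $X=Z\Pi+V\in\mathbb R^{n\times m}$, with instruments $Z\in\mathbb R^{n\times k}$ and $d:=k-m\ge1$. Let $\Pi=\Pi_0/\sqrt n$ for a fixed matrix $\Pi_0$ of any rank.

**Assumption 1.** There are positive definite matrices $\Omega$ and $Q$ such that
$$\tfrac1n(\varepsilon\ V)^T(\varepsilon\ V)\overset{\mathbb P}\to\Omega,\qquad \operatorname{vec}\big((Z^TZ)^{-1/2}Z^T(\varepsilon\ V)\big)\overset d\to\mathcal N(0,\Omega\otimes I_k),\qquad \tfrac1nZ^TZ\overset{\mathbb P}\to Q.$$

Let $P_Z$ be the projection onto the columns of $Z$, let $M_Z=I_n-P_Z$, and let $N=n-k$. For a tested value $\beta$, put $r=y-X\beta$ and $\tilde X=X-r\,(r^TM_ZX)/(r^TM_Zr)$. Define
$$S_n=\frac{(Z^TZ)^{-1/2}Z^Tr}{(r^TM_Zr/N)^{1/2}},\qquad T_n=(Z^TZ)^{-1/2}Z^T\tilde X\,(\tilde X^TM_Z\tilde X/N)^{-1/2}.$$
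Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of the concentration matrix $T_n^TT_n$. Let $\mu_0\le\dots\le\mu_m$ be those of $(S_n\ T_n)^T(S_n\ T_n)$. The $\mu_j$ are also the eigenvalues of $N[(y\ X)^TM_Z(y\ X)]^{-1}(y\ X)^TP_Z(y\ X)$. Taking traces, the likelihood-ratio statistic is
$$\mathrm{LR}=\|S_n\|^2-\mu_0=\sum_{j=1}^m(\mu_j-\lambda_j).$$

Write $\phi_m$ for the density of $\xi\sim\mathcal N(0,I_m)$ and $f_d$ for the $\chi^2(d)$ density.

**Theorem 1.** *Assume Model 1 and Assumption 1, and let $\beta=\beta_0$. Then $(\lambda,\mu)$ converges in distribution. In the limit, given $\lambda$, the roots $\mu_1,\dots,\mu_m$ are the eigenvalues of $\operatorname{diag}(\lambda)+tt^T$, where $(t,\mu_0)\in\mathbb R^m\times(0,\lambda_1)$ has density*
$$p(t,u)=\phi_m(t)f_d(u)\Big(1+\sum_j\frac{t_j^2}{\lambda_j}\Big)^{d/2-1}\Big(1+\sum_j\frac{t_j^2}{\lambda_j-u}\Big)\prod_j\Big(1-\frac u{\lambda_j}\Big)^{1/2}.\tag{1}$$
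*In particular, the limit of $\mathrm{LR}$ is $\|t\|^2$.*

All proofs are in Appendix A. Londschien's representation is recovered by setting $q_j=t_j^2(1-\mu_0/\lambda_j)$ and $q_0=\mu_0(1+\sum_jt_j^2/\lambda_j)$. The advantage of (1) is that the root can be integrated out. Define
$$a_0=\int_0^{\lambda_1}f_d(u)\prod_i\Big(1-\frac u{\lambda_i}\Big)^{1/2}du,\qquad a_j=\int_0^{\lambda_1}\frac{f_d(u)}{\lambda_j-u}\prod_i\Big(1-\frac u{\lambda_i}\Big)^{1/2}du.$$

**Corollary 2.** *Given $\lambda$, the vector $t$ has density $\phi_m(t)(1+\sum_jt_j^2/\lambda_j)^{d/2-1}(a_0+\sum_ja_jt_j^2)$. If $d$ is even, the limiting conditional distribution of $\mathrm{LR}$ is the mixture of $\chi^2(m+2i)$, $i=0,\dots,d/2$, with weights*
$$w_i=\binom{d/2-1}{i}a_0\,\mathbb E[A^i]+\binom{d/2-1}{i-1}\sum_ja_j\,\mathbb E[\xi_j^2A^{i-1}],\qquad A=\sum_j\frac{\xi_j^2}{\lambda_j}.$$
*The second term is absent for $i=0$.*

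Theorem 1 calibrates any statistic built from the roots. We propose the *random-effects likelihood-ratio statistic*
$$\mathrm{RLR}:=\sum_{j=1}^m\big(G(\mu_j)-G(\lambda_j)\big),\qquad G(x)=g(\max\{x,d\}),\qquad g(x)=x-d-d\log\frac xd.$$
With $k$ in place of $d$, this is the likelihood-ratio statistic obtained by treating the rows of $Q^{1/2}\Pi_0$ as independent centred Gaussian vectors with unknown covariance. That model is only a motivation, and we do not assume it.

Fix $\alpha\in(0,1/2]$. The *RLR test* rejects if $\mathrm{RLR}$ exceeds its conditional $1-\alpha$ quantile $\mathrm{cv}_\alpha(\lambda)$ from Theorem 1. The *exact CLR test* does the same with $\mathrm{LR}$.

For every $\beta$, the matrix $(S_n\ T_n)$ converges to a matrix $(S\ T)$ with independent Gaussian entries of variance one (Lemma 7). Its mean $(\nu\ M)$ has rank at most $m$, every such mean occurs, and $\nu=0$ under the null. We state power results in this limit experiment.

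A test $\psi(S,T)\in[0,1]$ has level $\alpha$ if $\mathbb E_{0,M}\psi\le\alpha$ for all $M$. It is *invariant* if it does not change when $(S\ T)$ is multiplied on the left by an orthogonal matrix. The Anderson–Rubin, Lagrange multiplier, CLR, and RLR tests are invariant. The *regret* of a test $\varphi$ is its largest distance to the invariant power envelope,
$$\operatorname{Reg}_k(\varphi)=\sup_{\operatorname{rank}(\nu\ M)\le m}\ \sup_{\psi\text{ invariant, level }\alpha}\big(\mathbb E_{\nu,M}\psi-\mathbb E_{\nu,M}\varphi\big).$$

**Theorem 3.** *Under Model 1 and Assumption 1, the rejection probability of the RLR test converges to its value in the limit experiment. There, the following hold.*

*(a) **Size.** The test is similar at level $\alpha$ and unbiased. Moreover, $\mathrm{cv}_\alpha(\lambda)\le\chi^2_{m+2,1-\alpha}$ for all $k$ and $\lambda$.*

*(b) **Consistency.** Fix $m$ and take any sequence $(k,\nu,M)$. If some invariant tests have level tending to $0$ and power tending to $1$, then the power of the RLR test tends to $1$.*

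*(c) **Efficiency.** Fix $m$ and take any sequence $(k,M)$ such that the smallest eigenvalue $\theta_1$ of $\Theta=M^TM$ satisfies $\theta_1/\sqrt k\to\infty$. For $h\in\mathbb R^m$, let $\nu_h=M\Theta^{-1}(\Theta+kI_m)^{1/2}h$. The power of the RLR test at $(\nu_h,M)$ tends to*
$$\pi(h)=\mathbb P\big(\|\xi+h\|^2>\chi^2_{m,1-\alpha}\big).$$
*No invariant level-$\alpha$ tests have a larger limiting average power over the sphere of radius $\|h\|$.*

*(d) **Regret.** Let $\ell=\log(1/\alpha)$ and $R=\min\{1,\ m\log(e+\ell)/\sqrt\ell\}$. There are absolute constants $c,C,\alpha_0>0$ such that, for all $k>m\ge1$,*
$$\operatorname{Reg}_k(\text{RLR test})\le CR.$$
*If $m\ge2$ and $\alpha\le\alpha_0$, then for every $k>m$, every invariant level-$\alpha$ test has regret at least $cR$.*

Part (c) places no restriction on the ratios between the eigenvalues of $\Theta$, and $k$ may be bounded or not. Parts (b) and (d) place no restriction on identification.

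**Corollary 4.** *If $m=1$, the RLR test is Moreira's (2003) CLR test. That test therefore satisfies (a)–(c) and the upper bound in (d).*

So the RLR test and the exact CLR test are two extensions of the same test. Proposition 6 shows that only the first keeps these properties.

## 3 Computation

For even $d$, Corollary 2 gives $p$-values of the exact CLR test without simulation or root finding. It needs the $m+1$ univariate integrals $a_0,\dots,a_m$. The moments in $w_i$ are the derivatives at zero of
$$\mathbb E[e^{xA}]=\prod_i(1-2x/\lambda_i)^{-1/2},\qquad \mathbb E[\xi_j^2e^{xA}]=\frac{\mathbb E[e^{xA}]}{1-2x/\lambda_j}.$$
For example, if $k=m+2$, the distribution is the mixture $a_0\,\chi^2(m)+(1-a_0)\,\chi^2(m+2)$.

The statistic $\mathrm{RLR}$ uses the same two eigenvalue problems as the exact CLR test. To sample from (1), draw $s\sim\mathcal N(0,I_m)$ and $J\sim\chi^2(d)$ independently. Solve the monotone equation (2) in the appendix for $\mu_0$, and set $t_j=s_j\sqrt{\lambda_j/(\lambda_j-\mu_0)}$. If $\lambda_1\ge d$, the other roots are not needed, because then $\mathrm{RLR}=\|s\|^2+g(J)-g(\mu_0)$ by Lemma 8.

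## 4 Analysis of the tests

### The critical value function

The identity $\mathrm{LR}=\sum_js_j^2\lambda_j/(\lambda_j-\mu_0)$ shows that the likelihood-ratio statistic gives the most weight to the least identified direction. With many instruments, that direction can determine the critical value and hide evidence in all the others. Exact critical values do not change this weighting.

Informally, $\mu_0\approx d$, and the slope $G'(\lambda_j)=1-d/\lambda_j$ cancels the weight. The critical values of $\mathrm{RLR}$ are bounded in $k$ by Theorem 3(a), whereas those of $\mathrm{LR}$ approach $\chi^2_{k,1-\alpha}$ as $\lambda_1\to0$.

### Size

Theorem 1 keeps $k$ and $m$ fixed. For a fixed number of endogenous variables, Andrews and Stock (2007) allow $k^3/n\to0$, and Ayyar, Matsushita, and Otsu (2022) treat larger $k$ with modified critical values. The next result lets both dimensions grow.

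**Proposition 5.** *Let $Z$ be fixed and of full rank, let the rows of $(\varepsilon\ V)$ be independent $\mathcal N(0,\Omega)$ with $\Omega$ positive definite, and let $N>m$. For every $\Pi$, both the exact CLR test and the RLR test satisfy*
$$\big|\mathbb P(\text{reject }\beta_0)-\alpha\big|\le\sqrt{\frac k{2N}}+\frac{k\sqrt m}{\sqrt8\,N}.$$
*The condition $k\sqrt m/N\to0$ is sharp. If $m\to\infty$, $m^2/k\to0$, and $k\sqrt m/N\to\tau\in(0,\infty)$, there are matrices $\Pi$ for which the null rejection probability of the exact CLR test tends to $\Phi(\tau/\sqrt8-z)>\alpha$, where $z=\Phi^{-1}(1-\alpha)$.*

### Power

Let $\mathrm{LM}=S^TT(T^TT)^{-1}T^TS$ and $J=\|S\|^2-\mathrm{LM}$. A *linear combination test* rejects if $\mathrm{LM}+w(T)J$ exceeds its conditional null quantile, for some weight $w(T)\ge0$. This class contains the Anderson–Rubin test, the Lagrange multiplier test, and the quasi-likelihood-ratio test of Kleibergen (2005); see I. Andrews (2016).

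**Proposition 6.** *Fix $m\ge2$.*

*(a) In the setting of Theorem 3(c), let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m)$ and suppose that $(1+k/\theta_j)/(1+k/\theta_1)\to\omega_j$. The power of the exact CLR test tends to*
$$\mathbb P\Big(\sum_j\omega_j(\xi_j+h_j)^2>c_\omega\Big),$$
*where $c_\omega$ is the $1-\alpha$ quantile of $\sum_j\omega_j\xi_j^2$. Consequently, $\sup_k\operatorname{Reg}_k(\text{exact CLR test})\ge1-\alpha$.*

*(b) Every family of linear combination tests, with weights that may depend on $k$ and $\alpha$, satisfies $\liminf_{\alpha\to0}\sup_k\operatorname{Reg}_k\ge1/2$.*

For example, take $m=2$, $\theta_1=k^{3/4}$, $\theta_2=k$, and $h=(0,h_2)$. As $k\to\infty$, the power of the exact CLR test tends to $\alpha$ for every $h_2$. The limiting power of the RLR test tends to one as $h_2$ grows. Kleibergen's (2007) critical values are larger than the exact ones, so they do not help.

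As $\alpha\to0$, the worst-case regret thus tends to one for the exact CLR test and to zero for the RLR test. We do not claim that the RLR test is more powerful at every alternative. We have not evaluated the constants in Theorem 3(d), and we report no simulations.

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.
- Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.
- Andrews, D. W. K., V. Marmer, and Z. Yu (2019). On optimal inference in the linear IV model. *Quant. Econ.* 10, 457–485.
- Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74, 715–752.
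- Andrews, D. W. K. and J. H. Stock (2007). Testing with many weak instruments. *J. Econometrics* 138, 24–46.
- Andrews, I. (2016). Conditional linear combination tests for weakly identified models. *Econometrica* 84, 2155–2182.
- Ayyar, S., Y. Matsushita, and T. Otsu (2022). Conditional likelihood ratio test with many weak instruments. arXiv:2210.07680.
- Chamberlain, G. and G. Imbens (2004). Random effects estimators with many instrumental variables. *Econometrica* 72, 295–306.
- Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.
- Forrester, P. J. and E. M. Rains (2005). Interpretations of some parameter dependent generalizations of classical matrix ensembles. *Probab. Theory Related Fields* 131, 1–61.
- Hillier, G. (2009). On the conditional likelihood ratio test for several parameters in IV regression. *Econometric Theory* 25, 305–335.
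- Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70, 1781–1803.
- Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* 73, 1103–1123.
- Kleibergen, F. (2007). Generalizing weak instrument robust IV statistics towards multiple parameters, unrestricted covariance matrices and identification statistics. *J. Econometrics* 139, 181–216.
- Kolesár, M. (2018). Minimum distance approach to inference with many instruments. *J. Econometrics* 204, 86–100.
- Londschien, M. (2025). The exact distribution of the conditional likelihood-ratio test in instrumental variables regression. arXiv:2509.04144.
- Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.
- Moreira, M. J., G. Ridder, and M. Sharifvaghefi (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.
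- Staiger, D. and J. H. Stock (1997). Instrumental variables regression with weak instruments. *Econometrica* 65, 557–586.

## A Proofs

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 7.** *Under Model 1 and Assumption 1, $(S_n\ T_n)\overset d\to(S\ T)$, with the properties stated in Section 2.*

*Proof.* Put $\delta=\beta_0-\beta$ and $e=\varepsilon+V\delta$, so that $r=Z\Pi\delta+e$. Under the covariance $\Omega$, let $\sigma^2$ be the variance of $e$, let $\rho=\operatorname{Cov}(e,V)/\sigma^2$ (a row vector), and let $\Sigma$ be the covariance of $V-e\rho$.

We have $M_ZZ=0$ and $(\varepsilon\ V)^TP_Z(\varepsilon\ V)=O_P(1)$. So the sample versions of $\sigma^2,\rho,\Sigma$ in $S_n$ and $T_n$ are consistent. Slutsky's lemma gives a Gaussian limit with identity covariance and mean
$$(\nu\ M)=Q^{1/2}\Pi_0\big(\delta/\sigma\quad(I_m-\delta\rho)\Sigma^{-1/2}\big).$$
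This has rank at most $m$, and $\nu=0$ if $\delta=0$.

Conversely, by the choice of $\Omega$ we may take $\sigma=1$, $\Sigma=I_m$, and any $\delta,\rho$. The matrix $(\delta\ \ I_m-\delta\rho)$ has rank $m$. Its kernel is spanned by $(\rho\delta-1,\delta^T)^T$ and can be any line. So every mean of rank at most $m$ occurs. ∎

**Coordinates.** Almost surely $T$ has rank $m$. Let $U=U(T)\in\mathbb R^{k\times m}$ be an orthonormal basis of its column space and let $s=U^TS$, so that $\mathrm{LM}=\|s\|^2$. Given $T$, the variables $s$ and $J$ are independent, $s\sim\mathcal N(U^T\nu,I_m)$, and $J$ is noncentral $\chi^2(d)$ with noncentrality $b^2=\|\nu-UU^T\nu\|^2$. An invariant test is a function of $(T,s,J)$, because it is unchanged by orthogonal maps that fix the columns of $T$.

If $U$ consists of the left singular vectors of $T$, then $(S\ T)^T(S\ T)$ is orthogonally similar to
$$W=\begin{pmatrix}\|S\|^2&s^T\Lambda^{1/2}\\ \Lambda^{1/2}s&\Lambda\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\lambda).$$
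By the Schur complement, $u\in(0,\lambda_1)$ is an eigenvalue of $W$ if and only if $\|S\|^2-u=\sum_j\lambda_js_j^2/(\lambda_j-u)$. Equivalently,
$$J=u\Big(1+\sum_j\frac{s_j^2}{\lambda_j-u}\Big).\tag{2}$$
Almost surely, the right side increases strictly from $0$ to $\infty$ on $(0,\lambda_1)$. So $\mu_0$ is the unique solution, and
$$\mathrm{LR}=\sum_j\frac{\lambda_js_j^2}{\lambda_j-\mu_0}=S^TT(T^TT-\mu_0I_m)^{-1}T^TS.\tag{3}$$

Put $H=\mathrm{LM}+G(J)$ and $\bar G=g-G$. The function $\bar G(x)=g(\min\{x,d\})$ is nonincreasing. The inequality $\log x\le x/2$ and Chernoff's bound give
$$G(x)\ge x/2-d,\qquad\mathbb P\big(G(\chi^2(d))>x\big)\le e^{-x/2}\qquad(x\ge0).\tag{4}$$

**Lemma 8.** *Almost surely, $H-g(\mu_0)\le\mathrm{RLR}\le H$ and $\mathrm{RLR}\ge G(\|S\|^2)-G(\mu_0)$. If $\lambda_1\ge d$, then $\mathrm{RLR}=\mathrm{LM}+g(J)-g(\mu_0)$.*

*Proof.* The trace and determinant of $W$ give $\sum_{i\ge0}\mu_i=\mathrm{LM}+J+\sum_j\lambda_j$ and $\prod_{i\ge0}\mu_i=J\prod_j\lambda_j$. Hence $\sum_{i\ge0}g(\mu_i)=\mathrm{LM}+g(J)+\sum_jg(\lambda_j)$, that is,
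$$\mathrm{RLR}=\mathrm{LM}+g(J)-g(\mu_0)+\Delta,\qquad\Delta=\sum_{j\ge1}\big(\bar G(\lambda_j)-\bar G(\mu_j)\big).$$
The roots interlace: $\mu_0\le\lambda_1\le\mu_1\le\dots\le\lambda_m\le\mu_m$. So $\Delta\ge0$, with equality if $\lambda_1\ge d$. This proves the first lower bound and the last claim.

The intervals $[\log\lambda_j,\log\mu_j]$ do not overlap, lie to the right of $\log\mu_0$, and have total length $\log(J/\mu_0)$. As $x\mapsto\bar G(e^x)$ is convex, its total decrease over them is at most its decrease over $[\log\mu_0,\log J]$. Thus $\Delta\le\bar G(\mu_0)-\bar G(J)$, and $\mathrm{RLR}\le H-G(\mu_0)\le H$.

Likewise, the intervals $[\lambda_j,\mu_j]$ lie to the right of $\mu_0$ and have total length $\|S\|^2-\mu_0$. Convexity of $G$ gives the second lower bound. ∎

**Lemma 9.** *For every $(\nu\ M)$ of rank at most $m$, the following hold.*

*(i) If $\psi$ is invariant with level $\alpha$ and $\kappa\ge0$, then $\mathbb E_{\nu,M}[\psi\,1\{H\le\kappa\}]\le C\alpha(1+\kappa)^{3/2}e^{\kappa/2}$.*

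*(ii) If $\kappa,w>0$, then $\mathbb P_{\nu,M}(\kappa<H\le\kappa+w)\le Cw/\sqrt\kappa$.*

*(iii) If $x\ge\log(m+2)$, then $\mathbb P_{\nu,M}(\mathrm{RLR}\le e^x,\ H>\mathrm{RLR}+Cmx)\le2e^{-x}$.*

*Proof.* (i) Let $a=U^T\nu$. The likelihood ratio of $(T,s,J)$ under $(\nu,M)$ against $(0,M)$ is $\exp(a^Ts-\|a\|^2/2)L(J)$. Here $L$ is the noncentral chi-squared likelihood ratio, which is nondecreasing and has null mean one. So the first factor is at most $e^{\mathrm{LM}/2}$, and $L(x)\le1/\mathbb P(\chi^2(d)\ge x)$.

Let $x\ge d$ and $\zeta=\sqrt{g(x)}$. On $[d,\infty)$ we have $g''\le1/d$, hence $(g')^2\le2g/d$, so $\sqrt g$ has slope at most $1/\sqrt{2d}$. For $u\in[x,\,x+\sqrt d/(1+\zeta)]$ this gives $g(u)\le\zeta^2+2$, and then $u\le Cd(1+\zeta^2)$ by (4). By Stirling's formula, $f_d(u)\ge c\sqrt d\,e^{-g(u)/2}/u$. Integrating over this interval,
$$\mathbb P(\chi^2(d)\ge x)\ge c(1+\zeta^2)^{-3/2}e^{-\zeta^2/2}.$$
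Taking $x=\max\{J,d\}$ bounds the likelihood ratio by $C(1+H)^{3/2}e^{H/2}$. The claim follows.

(ii) The square root of a noncentral chi-squared variable is a mixture of central chi variables. By Stirling's formula, their densities are bounded by an absolute constant. For $y>\sqrt d$, the map $y\mapsto\sqrt{G(y^2)}$ has slope $(y-d/y)/\sqrt{g(y^2)}$. This is at least one, because $\log x\ge1-1/x$.

Hence, given $T$, both $\mathrm{LM}$ and $G(J)$ have densities at most $C/\sqrt\kappa$ on $(\kappa/2,\infty)$. If $H>\kappa$, one of these two independent variables exceeds $\kappa/2$. Conditioning on the other gives the claim.

(iii) Write $\Xi=(S\ T)$ and choose a unit vector $v$ with $(\nu\ M)v=0$. The root $\mu_0$ is at most the squared distance from $\Xi v$ to the subspace $\Xi(v^\perp)$. This squared distance is $\chi^2(d)$, since $\Xi v\sim\mathcal N(0,I_k)$ is independent of that subspace. By (4), $G(\mu_0)\le2x$ outside an event of probability $e^{-x}$. We work outside this event.

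First let $d\le2m$. If $\mathrm{RLR}\le e^x$, Lemma 8 gives $G(\|S\|^2)\le e^x+2x\le2e^x$, so $\|S\|^2\le8e^x$ by (4). Also $H\le\|S\|^2$ and $y-G(y)\le d+d\log_+(y/d)$. Hence
$$H-\mathrm{RLR}\le\|S\|^2-G(\|S\|^2)+G(\mu_0)\le2m(1+\log8+x)+2x\le Cmx.$$

Now let $d>2m$. By Lemma 8, it suffices to show that $\bar G(\mu_0)\le Cmx$ with probability at least $1-e^{-x}$. Project $\Xi$ onto a $d$-dimensional subspace orthogonal to the columns of its mean. This shows that $\mu_0\ge\eta$, the smallest eigenvalue of a central Wishart matrix $W_0$ of order $m+1$ with $d$ degrees of freedom. We distinguish two cases.

- Suppose $d\ge8(m+1+2x)$. Davidson and Szarek (2001, Theorem II.13) show that $\mathbb P(\sqrt\eta<\sqrt d-\sqrt{m+1}-y)\le e^{-y^2/2}$ for $y\ge0$. Put $\epsilon=(\sqrt{m+1}+\sqrt{2x})/\sqrt d\le1/2$. With probability at least $1-e^{-x}$,
$$\bar G(\eta)\le g\big(d(1-\epsilon)^2\big)\le3d\epsilon^2\le6(m+1+2x).$$

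- Suppose $d<8(m+1+2x)$, and put $p=d-m\ge d/2$. We have $1/\eta\le\operatorname{tr}W_0^{-1}$, and each diagonal entry of $W_0^{-1}$ is the reciprocal of a $\chi^2(p)$ variable. For $\gamma=e^{-1-4x/p}$, Chernoff's bound gives $\mathbb P(\chi^2(p)\le p\gamma)\le(e\gamma)^{p/2}=e^{-2x}$. By a union bound, $\eta\ge p\gamma/(m+1)$ with probability at least $1-e^{-x}$. Then
$$\bar G(\eta)\le d\log_+(d/\eta)\le d\log(2e(m+1))+8x\le Cmx,$$
because $d\le C(m+x)$ and $\log(2e(m+1))\le C\min\{m,x\}$. ∎

**Lemma 10.** *Consider the setting of Theorem 3(c) with $\Theta$ diagonal. For a suitable $U$, the following hold under $(\nu_h,M)$, uniformly over bounded $h$.*

*(i) The law of $(T,s,J)$ is within $o(1)$ in total variation of $\mathcal L(T)\otimes\mathcal N(h,I_m)\otimes\chi^2(d)$.*

*(ii) $\mathrm{RLR}=\|s\|^2+o_P(1)$.*

*(iii) $\mathrm{LR}=\sum_j(1+k/\theta_j)s_j^2+o_P(1+k/\theta_1)$.*

*Proof.* Write $T=M+E$ and $D=\Theta+kI_m$. Entry $(i,j)$ of $T^TT-D$ is $O_P(\sqrt{\theta_i}+\sqrt{\theta_j}+\sqrt k)=o_P(\sqrt{\theta_i\theta_j})$. Hence
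$$T^TT-kI_m=\Theta^{1/2}(I_m+o_P(1))\Theta^{1/2},\qquad B:=D^{-1/2}T^TTD^{-1/2}=I_m+o_P(1).\tag{5}$$
Take $U=TD^{-1/2}B^{-1/2}$.

(i) We have $D^{-1/2}T^T\nu_h=h+D^{-1/2}E^T\nu_h$. The last term has expected squared norm $\|\nu_h\|^2\operatorname{tr}D^{-1}\le m\|h\|^2/\theta_1$. So $U^T\nu_h=h+o_P(1)$. Next, using $k\le(m+1)d$,
$$\mathbb Eb^2\le\mathbb E\|\nu_h-TD^{-1/2}h\|^2=\sum_jh_j^2\Big(\frac{k^2}{\theta_j(\theta_j+k)}+\frac k{\theta_j+k}\Big)=\sum_j\frac{kh_j^2}{\theta_j}=o(\sqrt d).$$
The function $L$ from Lemma 9 is the likelihood ratio of the mixture of $\mathcal N(bv,I_d)$ over uniform unit vectors $v$. Its null second moment is $\mathbb E\exp(b^2v^Tv')\le\exp(b^4/(2d))$, where $v'$ is an independent copy of $v$. This bound tends to one in probability. So, given $T$, the laws of $s$ and $J$ approach the stated ones in total variation, in probability. Averaging over $T$ proves (i).

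(ii) By (i), $\mathrm{LM}=O_P(1)$ and $J=d+O_P(\sqrt d)$. By (5), $(\lambda_1-d)/\sqrt d\to\infty$ in probability. With probability tending to one, (2) gives
$$0\le J/\mu_0-1\le\mathrm{LM}/(\lambda_1-J)=o_P(d^{-1/2}).$$
So $\mu_0=d+O_P(\sqrt d)$. Since $xg'(x)=x-d$,
$$|g(J)-g(\mu_0)|\le\max\{|J-d|,|\mu_0-d|\}\log(J/\mu_0)=o_P(1).$$
The last claim of Lemma 8 gives (ii).

(iii) As $\mu_0=k+O_P(\sqrt k)$, (5) gives $T^TT-\mu_0I_m=\Theta^{1/2}(I_m+o_P(1))\Theta^{1/2}$. Also $T^TS=D^{1/2}(s+o_P(1))$. Substitute both into (3). ∎

**Proof of Theorem 1.** Joint convergence follows from Lemma 7 and continuity of eigenvalues. Condition on $T$ and use the coordinates of (2), in which $s\sim\mathcal N(0,I_m)$ and $J\sim\chi^2(d)$. Put $u=\mu_0$ and $t_j=s_j\sqrt{\lambda_j/(\lambda_j-u)}$. Up to null sets, $(s,J)\mapsto(t,u)$ is a bijection onto $\mathbb R^m\times(0,\lambda_1)$, with inverse
$$s_j=t_j(1-u/\lambda_j)^{1/2},\qquad J=u\Big(1+\sum_jt_j^2/\lambda_j\Big).$$

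At fixed $s$, equation (2) gives
$$\frac{\partial J}{\partial u}=1+\sum_j\frac{\lambda_js_j^2}{(\lambda_j-u)^2}=1+\sum_j\frac{t_j^2}{\lambda_j-u}.$$
At fixed $u$, the map $t\mapsto s$ has determinant $\prod_j(1-u/\lambda_j)^{1/2}$. Finally, $\|s\|^2+J=\|t\|^2+u$, so
$$\phi_m(s)f_d(J)=\phi_m(t)f_d(u)\Big(1+\sum_jt_j^2/\lambda_j\Big)^{d/2-1}.$$
The product of these three factors is (1), which depends on $T$ only through $\lambda$.

By (3), $\mathrm{LR}=\|S\|^2-u=\|t\|^2$. Thus $W-uI_{m+1}=F^TF$ for $F=\big(t\ \ (\Lambda-uI_m)^{1/2}\big)$. Its nonzero eigenvalues are those of $FF^T=\Lambda+tt^T-uI_m$. This identifies $\mu_1,\dots,\mu_m$. ∎

**Proof of Corollary 2.** Integrating (1) over $u$ gives the density of $t$. For even $d$, it equals $\phi_m(t)\sum_{i=0}^{d/2}P_i(t)$, where $P_i\ge0$ is a homogeneous polynomial of degree $2i$. The binomial theorem gives $\mathbb EP_i(\xi)=w_i$. In polar coordinates, $\|t\|^2$ is $\chi^2(m+2i)$ under the density $\phi_mP_i/w_i$. ∎

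**Proof of Theorem 3.** *Convergence and (a).* Fix $T$, and let $f$ be $G$ or the identity. The map $y\mapsto f(y^2)$ is convex and nondecreasing on $[0,\infty)$. By Ky Fan's inequalities, its sum over the $m$ largest singular values of a matrix is a convex function of the matrix. Hence $\mathrm{RLR}$ and $\mathrm{LR}$ are convex in $S$. They are also even, nonnegative, unbounded, and zero at $S=0$.

Along each ray, both statistics therefore increase strictly once they are positive. So their conditional laws have support $[0,\infty)$ and no atoms in $(0,\infty)$. Almost surely $\mu_m>\lambda_m$. Thus $\mathrm{LR}>0$, and $\mathrm{RLR}=0$ forces $\|S\|^2\le\mu_m\le d\le k-1$. The last event has null probability below $1/2$.

It follows that, for $\alpha\le1/2$, both conditional quantiles are positive, unique, and continuous in $T$. Both tests have conditional null rejection probability exactly $\alpha$. Under any $(\nu,M)$, each statistic equals its critical value with probability zero, so Lemma 7 gives convergence of the rejection probabilities.

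Given $T$, the acceptance region is convex and symmetric. By Anderson (1955), shifting a centred Gaussian vector does not increase the probability of such a set. So the test is unbiased. Under the null and given $T$, (4) shows that $H$ is stochastically at most $\chi^2(m+2)$. Since $\mathrm{RLR}\le H$, the bound on $\mathrm{cv}_\alpha$ follows.

*(b).* Apply Lemma 9(i) to the given tests. It shows that $\mathbb P(H\le\kappa)\to0$ for every $\kappa$. For all large $x$, part (a) and Lemma 9(iii) bound the acceptance probability of the RLR test by $\mathbb P(H\le e^x+Cmx)+2e^{-x}$. Take the limit along the sequence, and then let $x\to\infty$.

*(c).* Multiplying $T$ on the right by an orthogonal matrix leaves $\lambda$ and $\mu$ unchanged. So we may take $\Theta$ diagonal. Lemma 10(ii) with $h=0$ gives $\mathrm{cv}_\alpha(\lambda)\to\chi^2_{m,1-\alpha}$ in probability. The law of $T$ does not depend on $h$, so Lemma 10 gives the limiting power $\pi(h)$.

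Now let $\psi$ be invariant with level $\alpha$. Averaging it over $\mathcal L(T)\otimes\chi^2(d)$ gives a level-$\alpha$ test of $h=0$ based on $s\sim\mathcal N(h,I_m)$. By Lemma 10(i), the two power functions differ by $o(1)$, uniformly on the sphere. The likelihood ratio of the uniform mixture over the sphere increases in $\|s\|$. The Neyman–Pearson lemma therefore bounds the average power by $\pi(h)+o(1)$.

*(d), upper bound.* We may assume that $m\le\sqrt\ell$ and that $\ell$ exceeds a large absolute constant, since otherwise $R\ge c$. Markov's inequality gives $\mathbb P(\chi^2(m+2)>y)\le\ell^{(m+2)/2}e^{-(1-1/\ell)y/2}$. By (a),
$$\mathrm{cv}_\alpha(\lambda)\le\bar c:=2\ell+Cm\log\ell\le\ell^2.$$
Let $\varphi$ be the RLR test and let $\psi$ be invariant with level $\alpha$. Apply Lemma 9 with $\kappa=2\ell-5\log\ell$ and $x=2\log\ell$:
$$\begin{aligned}\mathbb E\psi-\mathbb E\varphi&\le\mathbb E[\psi\,1\{H\le\kappa\}]+\mathbb P(H>\kappa,\ \mathrm{RLR}\le\bar c)\\&\le C/\ell+\mathbb P(\kappa<H\le\bar c+Cmx)+2/\ell^2\\&\le Cm\log\ell/\sqrt\ell.\end{aligned}$$

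*(d), lower bound.* Fix $k$, let $\Theta=\theta_1I_m$ with $\theta_1\to\infty$, and take $\|h\|=z=\Phi^{-1}(1-\alpha)$. The test that rejects if $h^Ts>z^2$ is invariant and has level $\alpha$. By Lemma 10(i), its power at $\nu_h$ tends to $1/2$, uniformly on the sphere. By (c), every invariant level-$\alpha$ test has regret at least
$$\gamma_m=\mathbb P\big((z+\xi_1)^2+Y\le c_m\big)-\tfrac12,$$
where $c_m=\chi^2_{m,1-\alpha}$ and $Y\sim\chi^2(m-1)$ is independent of $\xi_1$.

The quantity $\gamma_m$ is nondecreasing in $m$. Indeed, by the monotone likelihood ratio property, adding independent noise to a noncentral chi-squared statistic cannot increase power. So it suffices to treat $2\le m\le\sqrt\ell/\log\ell$ with $\ell$ large. Then $\ell\le z^2\le\min\{2\ell,c_m\}$. Using $\Gamma(y)\le y^{y-1}$ for $y\ge1$,
$$\frac{e^{-z^2/2}}z\ge\alpha=\mathbb P(\chi^2(m)>c_m)\ge\frac{(c_m/2)^{m/2-1}e^{-c_m/2}}{\Gamma(m/2)}\ge\Big(\frac{c_m}m\Big)^{m/2-1}e^{-c_m/2}.$$
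As $c_m/m\ge\sqrt\ell$, this gives $c_m\ge z^2+w$ with $w=(m/2)\log\ell\le z$. Conditioning on $Y$,
$$\gamma_m\ge\mathbb E\Big[\Phi\Big(\sqrt{(z^2+w-Y)_+}-z\Big)-\tfrac12\Big]-\alpha.$$
The integrand is always at least $-Y/z$. It is at least $cw/z$ on the event $Y\le w/2$, which has probability at least $1/2$ by Markov's inequality. Hence $\gamma_m\ge cw/z-m/z-\alpha$. For large $\ell$, this is at least $cm\log\ell/\sqrt\ell$. ∎

**Proof of Corollary 4.** If $m=1$, then $\mathrm{RLR}=G(\lambda_1+\mathrm{LR})-G(\lambda_1)$. This is nondecreasing in $\mathrm{LR}$, and strictly increasing where it is positive. As $\mathrm{cv}_\alpha>0$, the two tests coincide. ∎

**Proof of Proposition 5.** At $\beta=\beta_0$, the roots $\lambda$ and $\mu$ do not change if we add multiples of $\varepsilon$ to the columns of $X$, or multiply $X$ on the right by an invertible matrix, keeping $r=\varepsilon$ fixed. So we may take $\Omega=I_{m+1}$. Put $M=(Z^TZ)^{1/2}\Pi$.

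In an orthonormal basis adapted to $Z$, the first $k$ rows of $(\varepsilon\ X)$ are $(S\ \ M+E)$ and the last $N$ rows are $(e\ F)$. Here $S,E,e,F$ have independent standard normal entries. Put $v=F^Te/\|e\|$ and $\hat\Sigma=(F^TF-vv^T)/N$. Then $v\sim\mathcal N(0,I_m)$, the variables $S,E,e,v,\hat\Sigma$ are independent, and
$$S_n=\sqrt N\,S/\|e\|,\qquad T_n=\tilde T\hat\Sigma^{-1/2},\qquad\tilde T=M+E-S_nv^T/\sqrt N.$$

By convexity, the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,I_k)\,\|\,\mathcal L(S_n))$ is at most
$$\tfrac k2\,\mathbb E\big[\|e\|^2/N-1-\log(\|e\|^2/N)\big]\le k/N.$$
The last step uses $\Gamma'(y)/\Gamma(y)\ge\log y-1/y$. Given $S_n=x$, the columns of $\tilde T-M$ are independent $\mathcal N(0,I_k+xx^T/N)$. Their joint divergence from standard normal columns is $\frac m2(y-\log(1+y))\le my^2/4$, where $y=\|x\|^2/N$.

Apply Pinsker's inequality to both bounds, and average the second over $x\sim\mathcal N(0,I_k)$. This shows that $(S_n,\tilde T,\hat\Sigma)$ and $(S,M+E,\hat\Sigma)$ are within the stated bound in total variation. Under the second law, $S$ is standard normal and independent of the other components. Both tests then reject with probability exactly $\alpha$.

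For sharpness, choose $\Pi$ with $M^TM=kI_m$, and put $\epsilon=\sqrt{m/k}$. Eventually $N\ge k$. In operator norm, $S_nv^T/\sqrt N$ is $O_P(\sqrt m)$, while $M^TE$ and $E^TE-kI_m$ are $O_P(\sqrt{km})$. Hence
$$\tilde T^T\tilde T=2k(I_m+O_P(\epsilon)),\qquad\hat\Sigma=I_m+O_P(\epsilon),\qquad\|S_n\|^2=k+O_P(\sqrt k).$$
Given $S_n$, the vector $\tilde T^TS_n$ is Gaussian with mean $M^TS_n$ and covariance $\|S_n\|^2(1+\|S_n\|^2/N)I_m$. So, for some $\xi\sim\mathcal N(0,I_m)$,
$$\tilde T^TS_n/\sqrt k=(2+k/N)^{1/2}\xi+O_P(\epsilon).$$

By (3), $\mathrm{LR}=S_n^T\tilde T(\tilde T^T\tilde T-\mu_0\hat\Sigma)^{-1}\tilde T^TS_n$. As $\mu_0\le\|S_n\|^2$, this is $O_P(m)$. Therefore $\mu_0=\|S_n\|^2-\mathrm{LR}=k(1+O_P(\epsilon))$, and
$$\mathrm{LR}=(2+k/N)\|\xi\|^2+O_P(m\epsilon).$$
Since $m\epsilon=o(\sqrt m)$, we obtain $(\mathrm{LR}-2m)/\sqrt{8m}\overset d\to\mathcal N(\tau/\sqrt8,1)$.

Now keep $T_n$ and replace $S_n$ by an independent standard normal vector. The same argument gives $\mathrm{LR}=2\,\mathrm{LM}+o_P(\sqrt m)$, with $\mathrm{LM}\sim\chi^2(m)$ given $T_n$. So the critical value is $2m+z\sqrt{8m}+o_P(\sqrt m)$, and the claim follows. ∎

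**Proof of Proposition 6.** (a) Lemma 10(iii) with $h=0$ shows that the critical value, divided by $1+k/\theta_1$, tends to $c_\omega$ in probability. Parts (i) and (iii) of that lemma then give the limiting power.

Take $\theta_1=k^{3/4}$ and $\theta_2=\dots=\theta_m=k$, so that $\omega_m=0$. For $h$ along the last coordinate, the limiting power is $\alpha$. The limiting power $\pi(h)$ of the RLR test is arbitrarily close to one for large $\|h\|$. So the supremum of the regret is at least $1-\alpha$.

(b) Let $z=\Phi^{-1}(1-\alpha)$, $\rho=1.05z$, and $\zeta=(J-d)/\sqrt{2d}$. Let $e_j$ be the unit vectors of $\mathbb R^k$ and let $M=(0\ \ ke_2\ \cdots\ ke_m)$. Consider the two alternatives
$$\nu_A=\rho e_m,\qquad\nu_B=(\rho\sqrt{2d})^{1/2}e_1.$$
Both satisfy the rank condition. We first let $k\to\infty$ and then $\alpha\to0$.

Under $\nu_A$, we have $b^2\le\|\nu_A-\rho T_m/k\|^2\to0$ in probability, where $T_m$ is the last column of $T$. So $\mathrm{LM}$ tends to a noncentral $\chi^2(m)$ variable with noncentrality $\rho^2$, and $\zeta\overset d\to\mathcal N(0,1)$.

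Under $\nu_B$, rotational symmetry in the orthogonal complement of the columns of $M$ gives $\mathbb E\|U^Te_1\|^2\le m/(d+1)$. So $U^T\nu_B\to0$ in probability, $\mathrm{LM}\overset d\to\chi^2(m)$, and $\zeta\overset d\to\mathcal N(\rho,1)$.

The one-sided level-$\alpha$ tests based on $T_m^TS/\|T_m\|$ and on $J$ are invariant. Their powers at $\nu_A$ and $\nu_B$, respectively, tend to $\Phi(0.05z)$. So the envelope tends to one at both alternatives.

With probability tending to one, $(\mathrm{LM},\zeta)$ lies coordinatewise below $p_A=(1.11z^2,\,0.01z)$ under $\nu_A$, and below $p_B=(0.01z^2,\,1.07z)$ under $\nu_B$. Given $T$, the rejection region of a linear combination test is an increasing half-plane in $(\mathrm{LM},\zeta)$. If it contained both points, it would contain the quadrant above their midpoint $(0.56z^2,\,0.54z)$. That quadrant has limiting null probability
$$\exp\big(-(0.56+0.54^2+o(1))z^2/2\big),$$
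which exceeds $\alpha$ for small $\alpha$.

So for every $T$, the test accepts $p_A$ or $p_B$. The law of $T$ is the same under both alternatives, so the two acceptance probabilities sum to at least $1-o(1)$. At one of the two alternatives, the power falls short of the envelope by at least $1/2-o(1)$. ∎
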